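# Symmetric sweep versus Gaussian back substitution: a sharp instance-wise comparison of two multi-block ADMMs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prediction-correction-based ADMM (PCB-ADMM) and the ADMM with Gaussian back substitution (ADM-G) repair the same forward sweep in two different ways. We determine how far apart their iteration counts can be on one and the same problem. The problem has $n$ blocks with injective constraint operators. Its two end blocks are arbitrary convex functions, and its middle blocks are convex quadratics with curvature at most $\kappa$ relative to the common penalty term. Suppose that one method, from every starting point at a given scale, reduces the distance to the saddle points by a suitable constant factor within $N$ iterations. We prove that the other method halves this distance within $O(n^2+nN+\kappa^2N^2)$ iterations. If some middle block has an invertible constraint operator, the bound improves to $O(n^2+N)$. The constants depend only on the two step lengths and on an upper bound for $\kappa$. Quadratic examples show that the terms $nN$ and $\kappa^2N^2$ (for $\kappa\le1$) are both attained, in both directions. In particular, with three blocks, either method can need about the square of the number of iterations of the other.

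**Key words.** alternating direction method of multipliers, prediction-correction, symmetric Gauss–Seidel, Gaussian back substitution, iteration complexity.

## 1 Introduction.

We consider the separable convex program with $n\ge3$ blocks

$$\min\ \sum_{i=1}^n\theta_i(x_i)\qquad \text{s.t.}\quad \sum_{i=1}^nA_ix_i=c. \tag{1}$$

Here $\theta_i$ is a closed proper convex function on a Euclidean space $\mathcal X_i$, and $A_i:\mathcal X_i\to\mathbb R^m$ is linear. Set constraints are included in the $\theta_i$. For a penalty $\sigma>0$, the augmented Lagrangian is

$$\mathcal L_\sigma(x,\lambda)=\sum_i\theta_i(x_i)-\Big\langle\lambda,\sum_iA_ix_i-c\Big\rangle+\frac\sigma2\Big\|\sum_iA_ix_i-c\Big\|^2 .$$

The following assumption is in force throughout.

**Assumption 1** *Problem (1) has a KKT point, and every $A_i$ is injective. For $2\le j\le n-1$,*

$$\theta_j(x_j)=\tfrac12\langle x_j,\psi_jx_j\rangle+\langle b_j,x_j\rangle,\qquad 0\preceq\psi_j\preceq\kappa\,\sigma A_j^*A_j .$$

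Thus $\kappa=0$ means that the middle blocks are linear, as in the dual of a doubly nonnegative linear SDP.

The direct extension of ADMM to (1) may diverge [1]. He, Tao and Yuan [2] restored convergence by following the forward sweep with a Gaussian back substitution. This is ADM-G. Sun, Toh and Yang [3] and Li, Sun and Toh [4] instead solve the middle subproblems a second time, in reverse order. Chang, Liu, Zhao and Li [5] combined this symmetric sweep with an averaging step to obtain PCB-ADMM.

The tables of [5] compare PCB-ADMM with unit step and ADM-G on convex quadratic SDPs. In their Table 1, the two iteration counts agree within a factor $1.3$ on every instance. Their Table 2 contains both $1296$ against $18394$ and $508$ against $254$. This suggests a question: *on a fixed problem, how much faster can one of the two methods be than the other?*

Worst-case rates over a problem class, such as those in [6], do not answer it. The closest work we know is that of Xiao, Xiao and Sun [7]. They study the same two symmetrizations for unconstrained quadratic minimization, relate the two iterations, and prove that both can be of order $n^2$ slower than randomized coordinate descent. For the two ADMMs their evidence is numerical. There is also a general link between linear convergence and error bounds; see [8]. It transfers linear convergence from one method to another, but it squares the iteration count.

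We show when this squaring really occurs. With the same penalty and fixed step lengths, a count $N$ for one method gives the bound $O(n^2+nN+\kappa^2N^2)$ for the other (Theorem 1). No error bound is assumed, and the end blocks need not be smooth. If a middle operator is invertible, as in the SDP experiments of [5], the bound is $O(n^2+N)$ (Theorem 2). In general, neither $nN$ nor $\kappa^2N^2$ can be improved, whichever method is taken as the reference (Theorems 3 and 4).

Section 2 writes both methods in terms of one monotone operator. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 concludes.

## 2 Two prediction-correction methods

### 2.1 Notations

Dividing the $\theta_i$ and $\lambda$ by $\sigma$ changes neither $\kappa$ nor the primal iterates, so we take $\sigma=1$. Write $x_{(h:k)}=(x_h,\dots,x_k)$. Both methods act on $v=(x_{(2:n)},\lambda)\in\mathcal V=\mathcal X_2\times\dots\times\mathcal X_n\times\mathbb R^m$. Put

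$$t_j(v)=\sum_{i>j}A_ix_i,\qquad \Pi_j=A_j(A_j^*A_j)^{-1}A_j^*,\qquad P_j=A_j(\psi_j+A_j^*A_j)^{-1}A_j^*,$$

where $P_j$ is defined for the middle blocks only. With $\|v\|_H^2=\langle v,Hv\rangle$, define self-adjoint operators $H_P$ and $H_G$ by

$$\|v\|_{H_P}^2=\|\lambda\|^2+\|t_1(v)\|^2+\sum_{j=2}^{n-1}\|t_j(v)\|_{P_j}^2,\qquad 
\|v\|_{H_G}^2=\|\lambda\|^2+\sum_{j=2}^{n}\|\Pi_jt_{j-1}(v)\|^2. \tag{2}$$

These are the metrics used in [5] and [2].

Let $\mathcal T(v)$ be the set of all vectors

$$\Big(\xi_2-A_2^*\lambda,\ \dots,\ \xi_n-A_n^*\lambda,\ \sum_{i=1}^nA_ix_i-c\Big),$$

where $\xi_j\in\partial\theta_j(x_j)$ for $j\ge2$, and $x_1$ is any point with $\xi_1:=A_1^*\lambda\in\partial\theta_1(x_1)$. For $g\in\mathcal T(v)$ and $g'\in\mathcal T(v')$,

$$\langle v-v',g-g'\rangle=\sum_{i=1}^n\langle x_i-x_i',\xi_i-\xi_i'\rangle\ge0. \tag{3}$$

Hence $\mathcal T$ is monotone. Its zero set $\mathcal V^*$ consists of the KKT points of (1) with $x_1$ omitted.

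### 2.2 The two algorithms

Given $v$, both methods begin with the forward sweep

$$\widehat x_j=\arg\min_y\ \mathcal L_1(\widehat x_{(1:j-1)},y,x_{(j+1:n)},\lambda),\qquad j=1,\dots,n. \tag{4}$$

Each then computes a direction $r=(r_{(2:n)},r_\lambda)\in\mathcal V$.

**Algorithm 1 (PCB-ADMM [5], with $\alpha\in(0,1]$).**

Step 1. (Prediction) Compute (4), set $\widetilde x_n=\widehat x_n$, and compute

$$\widetilde x_j=\arg\min_y\ \mathcal L_1(\widehat x_{(1:j-1)},y,\widetilde x_{(j+1:n)},\lambda),\qquad j=n-1,\dots,2.$$

Step 2. (Correction) Set $r_j=x_j-\widetilde x_j$ and $r_\lambda=A_1\widehat x_1+\sum_{j\ge2}A_j\widetilde x_j-c$. Replace $v$ by $v-\alpha r$.

**Algorithm 2 (ADM-G [2], with $\beta\in(0,1)$).**

Step 1. (Prediction) Compute (4), and set $r_\lambda=\sum_{i}A_i\widehat x_i-c$.

Step 2. (Correction) Compute $r_j=x_j-\widehat x_j-(A_j^*A_j)^{-1}A_j^*t_j(r)$ for $j=n,\dots,2$. Replace $v$ by $v-\beta r$.

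For either method, we write $H$ for its metric, $\gamma$ for its step length and $R(v)$ for its direction. Thus $v^{k+1}=v^k-\gamma r^k$ with $r^k=R(v^k)$. The letter $C$ denotes positive constants that depend only on $\alpha$, $\beta$ and an upper bound for $\kappa$.

For a fixed problem and $a>b>0$, the *iteration count* $N(a,b)$ of a method is the least $k$ such that

$$\operatorname{dist}_H(v^0,\mathcal V^*)\le a\quad\Longrightarrow\quad \operatorname{dist}_H(v^k,\mathcal V^*)\le b .$$

It is $\infty$ if no such $k$ exists.

The first lemma recasts the prediction inequalities of [2, 5].

**Lemma 1** *We have $0\prec H_P\preceq H_G\preceq(1+\kappa)H_P$. For each method there is a linear operator $Z$ on $\mathcal V$, with $\|Z\|_H\le n$, such that $r=R(v)$ satisfies*

$$Hr\in\mathcal T(v-Zr). \tag{5}$$

*Moreover, $\Gamma(r):=2\langle Zr,Hr\rangle-\|r\|_H^2\ge0$ for every $r\in\mathcal V$.*

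Proof. Since $t_{j-1}-t_j$ lies in the range of $A_j$, we have $\|t_{j-1}\|^2-\|t_j\|^2=\|\Pi_jt_{j-1}\|^2-\|\Pi_jt_j\|^2$. Summing over $j$ shows that $H_G$ is obtained from $H_P$ by replacing each $P_j$ with $\Pi_j$. The two inequalities now follow from $P_j\preceq\Pi_j\preceq(1+\kappa)P_j$. If $\|v\|_{H_G}=0$, then $\lambda,x_n,\dots,x_2$ vanish in turn, so both metrics are positive definite.

Put $\widetilde\lambda=\lambda-(A_1\widehat x_1+t_1(v)-c)$. The first subproblem gives $A_1^*\widetilde\lambda\in\partial\theta_1(\widehat x_1)$.

*ADM-G.* Let $e_j=\Pi_jt_{j-1}(r)$ and $e=\sum_{j\ge2}e_j$. Step 2 says that $A_j(x_j-\widehat x_j)=e_j$. Hence (4) gives

$$A_j^*(\widetilde\lambda+e_2+\dots+e_j)\in\partial\theta_j(\widehat x_j),\qquad j\ge2 .$$

By (2), the components of $H_Gr$ are $A_j^*(e_2+\dots+e_j)$ and $r_\lambda$. So $H_Gr\in\mathcal T(\widehat x_{(2:n)},\widetilde\lambda)$. This is (5) with

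$$(Zr)_j=(A_j^*A_j)^{-1}A_j^*t_{j-1}(r),\qquad (Zr)_\lambda=r_\lambda+e. \tag{6}$$

Expanding the inner product gives $\Gamma(r)=\|r_\lambda+e\|^2$. By the Cauchy–Schwarz inequality,

$$\|Zr\|_H^2\le\|r_\lambda+e\|^2+\sum_{j\ge2}\|e_j+\dots+e_n\|^2\le\tfrac{n(n+1)}2\|r\|_H^2 .$$

*PCB-ADMM.* For a middle block, subtracting the optimality conditions of its two subproblems gives $A_j(\widetilde x_j-\widehat x_j)=P_jt_j(r)$. The optimality condition for $\widetilde x_j$ therefore reads

$$A_j^*\Big(\widetilde\lambda+t_1(r)+\sum_{2\le i<j}P_it_i(r)\Big)\in\partial\theta_j(\widetilde x_j),\qquad j\ge2. \tag{7}$$

So $H_Pr\in\mathcal T(\widetilde x_{(2:n)},\widetilde\lambda)$. This is (5) with

$$Zr=(r_{(2:n)},\ r_\lambda+t_1(r)). \tag{8}$$

Here $\|Z\|_H\le2$ and $\Gamma(r)=\|r_\lambda+t_1(r)\|^2+\sum_{j=2}^{n-1}\|t_j(r)\|^2_{P_j}$. □

**Remark 1** *If $\kappa=0$, the two methods share both $\mathcal T$ and $H$, and they differ only in $Z$. The term $nN$ in our bounds comes from the difference in $Z$. The term $\kappa^2N^2$ comes from the difference in $H$.*

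## 3 Comparison analysis

We first collect the standard contraction properties in the form we need. Put $\widetilde v^k=v^k-Zr^k$.

**Lemma 2** *For either method, the following hold.*

(i). *$R(v)$ is the only solution $r$ of (5).*

(ii). *The sequences $\|r^k\|_H$ and $\operatorname{dist}_H(v^k,\mathcal V^*)$ are nonincreasing.*

(iii). *For $v^*\in\mathcal V^*$, the numbers $\langle\widetilde v^k-v^*,Hr^k\rangle$ are nonnegative, and*

$$\sum_{k\ge1}\Big(\|r^k\|_H^2+\langle\widetilde v^k-v^*,Hr^k\rangle\Big)\le C\|v^0-v^*\|_H^2 .$$

*In particular, $\|r^k\|_H\le Ck^{-1/2}\operatorname{dist}_H(v^0,\mathcal V^*)$ for $k\ge1$.*

Proof. Suppose that $(v,r)$ and $(v',r')$ satisfy (5). By (3) and $\Gamma\ge0$,

$$\langle v-v',H(r-r')\rangle\ge\langle Z(r-r'),H(r-r')\rangle\ge\tfrac12\|r-r'\|_H^2 .$$

Taking $v=v'$ proves (i), so $R$ vanishes on $\mathcal V^*$. The same inequality shows that $I-\gamma R$ is nonexpansive in the $H$-norm, which proves (ii).

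The nonnegativity in (iii) follows from (3). We also have the identity

$$\|v^k-v^*\|_H^2-\|v^{k+1}-v^*\|_H^2=2\gamma\langle\widetilde v^k-v^*,Hr^k\rangle+\gamma\Gamma(r^k)+\gamma(1-\gamma)\|r^k\|_H^2. \tag{9}$$

Summing (9) proves (iii) when $\gamma<1$.

It remains to treat PCB-ADMM with $\alpha=1$. Then $x_j^{k+1}=\widetilde x_j^k$ and $\lambda^{k+1}=\widetilde\lambda^k+t_1(r^k)$. Apply the monotonicity of $\partial\theta_j$ to (7) at steps $k-1$ and $k$, and sum over $j$. This gives

$$-\langle t_1(r^k),r_\lambda^k\rangle\le\sum_{j=2}^{n-1}\langle t_j(r^k),P_jt_j(r^{k-1}-r^k)\rangle\le\tfrac14\Gamma(r^{k-1}).$$

Therefore $\|r^k\|_H^2=\Gamma(r^k)-2\langle t_1(r^k),r^k_\lambda\rangle\le\Gamma(r^k)+\frac12\Gamma(r^{k-1})$, and summing (9) again proves (iii). □

In the rest of this section, $H,Z,\gamma,R,N$ belong to one of the two methods and $H',Z',\gamma',R',N'$ belong to the other. Either assignment is allowed.

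The next lemma says that a slow trajectory of one method is followed for a long time by a trajectory of the other. Its square-root term resembles the estimates for difference approximations of nonlinear semigroups [9]. The important point is to start the two trajectories with the same *prediction*, rather than at the same iterate.

**Lemma 3** *Let $\{v^k\}$ be a trajectory of the first method, and let $\rho=\|r^0\|_H$. The second method has a trajectory $\{w^l\}$ such that*

$$\|w^l-v^{\lceil l\gamma'/\gamma\rceil}\|_H\le C\rho\,\big(n+\sqrt{nl}+\kappa l\big)\qquad\text{for all }l\ge0 .$$

Proof. Put $s^0=H'^{-1}Hr^0$ and $w^0=\widetilde v^0+Z's^0$. Then $H's^0\in\mathcal T(w^0-Z's^0)$, so $R'(w^0)=s^0$ by Lemma 2(i). Let $s^l=R'(w^l)$ and $\widetilde w^l=w^l-Z's^l$. By Lemmas 1 and 2(ii), $\|r^k\|_H\le\rho$ and $\|s^l\|_H\le(1+\kappa)\rho$ for all $k$ and $l$.

For $t\in[k\gamma,(k+1)\gamma)$, define

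$$v(t)=v^k-(t-k\gamma)r^k,\qquad r(t)=r^k,\qquad\widetilde v(t)=\widetilde v^k .$$

Define $w(t),s(t),\widetilde w(t)$ in the same way, with mesh $\gamma'$. Both $\|v-\widetilde v\|_H$ and $\|w-\widetilde w\|_H$ are at most $Cn\rho$. By (3) and (5), $\langle\widetilde v-\widetilde w,Hr-H's\rangle\ge0$ at every time.

The difference $u=v-w$ is continuous and piecewise linear. Away from the mesh points,

$$\begin{aligned}\tfrac12\tfrac{d}{dt}\|u\|_H^2&=-\langle u,Hr-H's\rangle+\langle u,(H-H')s\rangle\\
&\le-\langle(v-\widetilde v)-(w-\widetilde w),Hr-H's\rangle+\kappa\|u\|_H\|s\|_H\\
&\le Cn\rho^2+C\kappa\rho\|u\|_H .\end{aligned}$$

Let $U$ be the maximum of $\|u\|_H$ on $[0,t]$. Since $\widetilde v(0)=\widetilde w(0)$, we have $\|u(0)\|_H\le Cn\rho$. Integration gives $U^2\le C(n^2\rho^2+n\rho^2t+\kappa\rho tU)$, and hence $U\le C\rho(n+\sqrt{nt}+\kappa t)$. Now take $t=l\gamma'$, and note that $v(t)$ is within $\rho$ of $v^{\lceil t/\gamma\rceil}$. □

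Set $\Lambda=4\sqrt{1+\kappa}$.

**Theorem 1** *Under Assumption 1, let $\delta>0$ and $M=N'(\Lambda\delta,\delta/\Lambda)$. Then*

$$N(\delta,\delta/2)\le C\,(n^2+nM+\kappa^2M^2).$$

Proof. We may assume that $M<\infty$. Let $\operatorname{dist}_H(v^0,\mathcal V^*)\le\delta$, and put $k=\lceil C_0(n^2+nM+\kappa^2M^2)\rceil$. By Lemma 2, $\|r^k\|_H\le C\delta/\sqrt k$. Apply Lemma 3 to the trajectory that starts at $v^k$. If the constant $C_0$ is large enough, we obtain

$$\|w^0-v^k\|_H\le\delta/4,\qquad\|w^M-v^{k_1}\|_H\le\delta/4,\qquad k_1=k+\lceil M\gamma'/\gamma\rceil .$$

The first inequality gives $\operatorname{dist}_{H'}(w^0,\mathcal V^*)\le\frac54\sqrt{1+\kappa}\,\delta\le\Lambda\delta$. By the definition of $M$,

$$\operatorname{dist}_H(w^M,\mathcal V^*)\le\sqrt{1+\kappa}\,\delta/\Lambda=\delta/4 .$$

Hence $\operatorname{dist}_H(v^{k_1},\mathcal V^*)\le\delta/2$. □

In [5], invertibility of $A_2$ is used to prove convergence for $\alpha=1$. The same hypothesis removes both the square and the factor $n$ multiplying $M$.

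**Theorem 2** *Under Assumption 1, suppose that $A_j$ is invertible for some $j\in\{2,\dots,n-1\}$. With $\delta$ and $M$ as in Theorem 1,*

$$N(\delta,\delta/2)\le C\,(n^2+M).$$

Proof. Assume that $M<\infty$. Let $\|v^0-v^*\|_H\le\delta$, where $v^*$ comes from a KKT point $(x^*,\lambda^*)$. Define

$$B(x)=\sum_{i=1}^n\big[\theta_i(x_i)-\theta_i(x_i^*)-\langle A_i^*\lambda^*,x_i-x_i^*\rangle\big].$$

Every summand is nonnegative, and the $j$-th equals $\frac12\|x_j-x_j^*\|^2_{\psi_j}$. On the feasible set, $B$ is the objective gap.

We need two estimates for a pair $g\in\mathcal T(v)$, with $x$ the associated full primal vector:

$$B(x)\le\langle v-v^*,g\rangle,\qquad\|\lambda-\lambda^*\|\le\sqrt{2\kappa B(x)}+\sqrt n\,\|g\|_{H^{-1}}. \tag{10}$$

The first follows from (3) and convexity. For the second, write $A_j^*(\lambda-\lambda^*)=\psi_j(x_j-x_j^*)-g_j$. Since $\psi_j\preceq\kappa A_j^*A_j$, the first term contributes at most $\sqrt\kappa\,\|x_j-x_j^*\|_{\psi_j}$. By (2), a vector whose only nonzero block is $y\in\mathcal X_j$ has $H$-norm at most $\sqrt n\|A_jy\|$. By duality, $\|(A_j^*)^{-1}g_j\|\le\sqrt n\|g\|_{H^{-1}}$.

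Put $\tau=n^2+M$ and $K=\lceil C_0\tau\rceil$. By Lemma 2(iii), some $k\in\{1,\dots,K\}$ satisfies

$$\|r^k\|_H^2+\langle\widetilde v^k-v^*,Hr^k\rangle\le\eta^2:=C\delta^2/K .$$

Let $x^\circ$ be the full primal vector associated with $Hr^k\in\mathcal T(\widetilde v^k)$. Its constraint residual is $r^k_\lambda$, and $B(x^\circ)\le\eta^2$ by (10). Subtract $A_j^{-1}r_\lambda^k$ from its $j$-th block. The result is a feasible point $y$ with

$$B(y)\le2B(x^\circ)+\kappa\|r^k_\lambda\|^2\le C\eta^2 .$$

Let $\bar x$ minimize

$$B(x)+\frac1{2\tau}\|(x_{(2:n)}-y_{(2:n)},0)\|_H^2$$

over the feasible set. A minimizer exists because $A_1$ is injective, so that this function is coercive there. Comparison with $y$ gives

$$B(\bar x)\le C\eta^2,\qquad\|(\bar x_{(2:n)}-y_{(2:n)},0)\|_H\le C\sqrt\tau\,\eta .$$

Since $A_j$ is onto and $\theta_j$ is finite, the feasible set meets the relative interior of the domain of the objective. A multiplier $\bar\lambda$ therefore exists. With $\bar v=(\bar x_{(2:n)},\bar\lambda)$,

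$$\bar g:=\tau^{-1}H(y_{(2:n)}-\bar x_{(2:n)},0)\in\mathcal T(\bar v),\qquad\|\bar g\|_{H^{-1}}\le C\eta/\sqrt\tau .$$

By (10), both $\widetilde\lambda^k$ and $\bar\lambda$ are within $C\sqrt n\,\eta$ of $\lambda^*$. Also $\|v^k-\widetilde v^k\|_H\le n\eta$, and the passage from $x^\circ$ to $y$ has $H$-length at most $\sqrt n\,\eta$. Altogether, $\|v^k-\bar v\|_H\le C\sqrt\tau\,\eta$.

Start the second method at $w^0=\bar v+Z'H'^{-1}\bar g$. By Lemma 2, its first direction is $H'^{-1}\bar g$, and all its directions have $H$-norm at most $C\eta/\sqrt\tau$. Hence, for $0\le l\le M$ and $C_0$ large enough,

$$\|w^l-v^k\|_H\le C\sqrt\tau\,\eta+C(n+M)\eta/\sqrt\tau\le C\delta/\sqrt{C_0}\le\delta/4 .$$

As in Theorem 1, the cases $l=0$ and $l=M$ give $\operatorname{dist}_H(v^k,\mathcal V^*)\le\delta/2$. □

**Remark 2** *Theorem 2 covers the dual quadratic SDP of [5, Section 4.1]. There $A_2=-\varphi$ and $\psi_2=\varphi\succ0$, and the other middle block is linear. One may therefore take $\kappa=1/(\sigma\lambda_{\min}(\varphi))$.*

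Since the theorems apply at each scale separately, they also transfer sublinear rates.

**Corollary 1** *Fix a problem and $a,p>0$. Suppose that one method satisfies $\operatorname{dist}(v^k,\mathcal V^*)=O(k^{-p})$, uniformly over starting points within distance $a$ of $\mathcal V^*$. Then the other has the rate $O(k^{-p/2})$, uniformly over starting points within distance $a/\Lambda$. It has the rate $O(k^{-p})$ if $\kappa=0$ or if a middle operator is invertible.*

Proof. For $\delta\le a/\Lambda$ we have $M\le N'(a,\delta/\Lambda)=O(\delta^{-1/p})$. Sum the bound of Theorem 1 or Theorem 2 over the scales $\delta=2^{-l}a/\Lambda$ down to the desired accuracy. □

## 4 Sharpness

Suppose that all the $\theta_i$ are quadratic. Both iterations are then affine, so $N(a,b)$ depends only on $a/b$. Write $N_P$ and $N_G$ for the values of $N(1,\frac12)$. Since $N(\Lambda\delta,\delta/\Lambda)\le\lceil2\log_2\Lambda\rceil N(1,\frac12)$, Theorem 1 gives

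$$N_G\le C(n^2+nN_P+\kappa^2N_P^2),\qquad N_P\le C(n^2+nN_G+\kappa^2N_G^2). \tag{11}$$

We show that the last two terms of each inequality are attained. In this section $\kappa\le1$, so $C$ depends only on $\alpha$ and $\beta$.

Our examples have $c=0$ and depend on a parameter $\varepsilon\downarrow0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to fixed $n$ and $\kappa$, unless stated otherwise. In each example $\mathcal T^{-1}$ is a linear map. Thus $\mathcal V^*=\{0\}$, and Lemma 2(i) gives

$$R^{-1}=\mathcal T^{-1}H+Z. \tag{12}$$

The iteration count is the least $k$ with $\|T^k\|_H\le\frac12$, where $T=I-\gamma R$.

We use a standard perturbation fact [10, Chapter II].

> (F) Let $J$ be block diagonal, with blocks $J_l$ whose spectra are pairwise disjoint. Let $Y_l$ be the corresponding diagonal blocks of $Y$. Then $J+\varepsilon Y+o(\varepsilon)$ is similar, through a matrix $I+O(\varepsilon)$, to a block diagonal matrix with blocks $J_l+\varepsilon Y_l+o(\varepsilon)$.

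**Lemma 4** *Suppose that $H\to H_0\succ0$ and $R^{-1}=\varepsilon^{-1}J+Y+o(1)$. Suppose also that, over $\mathbb C$, $J$ is an $H_0$-orthogonal direct sum of a zero block and invertible blocks $J_l$ $(l\ge1)$ with pairwise disjoint spectra. Then $T$ is similar to a direct sum of a block $T_0$ and the blocks*

$$T_l=I-\gamma\varepsilon J_l^{-1}+\gamma\varepsilon^2J_l^{-1}Y_lJ_l^{-1}+o(\varepsilon^2),\qquad l\ge1 .$$

*If $k=k(\varepsilon)\to\infty$, then $\|T^k\|_H=\max_{l\ge1}\|T_l^k\|_{H_0}+o(1)$. If $J_l=\pm\mathrm iI$, then*

$$T_l=e^{\pm\mathrm i\gamma\varepsilon}\Big(I-\tfrac12\gamma\varepsilon^2(2Y_l-\gamma I)+o(\varepsilon^2)\Big). \tag{13}$$

Proof. Apply (F) to $\varepsilon R^{-1}$ and invert the blocks with $l\ge1$. This gives the expansions. On the invariant subspace belonging to the zero block, $R^{-1}$ stays bounded. For $v^0$ in that subspace, Lemma 2 gives $\|v^k\|_H=O(\|r^k\|_H)=O(k^{-1/2})\|v^0\|_H$, uniformly in small $\varepsilon$. So $T_0^k\to0$. The norm formula follows because the similarity tends to $I$ and $\|T^k\|_H\le1$. □

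### 4.1 Linear middle blocks

**Theorem 3** *Let $n\ge6$, and let $(N,N')$ be either $(N_P,N_G)$ or $(N_G,N_P)$. There is a family of convex quadratic problems with $\kappa=0$ on which $N'\to\infty$ and $N\ge nN'/C$.*

Proof. Put $d=n-1$. Let $x_2,\dots,x_n$ be scalars with $\theta_2=\dots=\theta_n=0$, and use the coordinates $q_j=\sum_{i>j}x_i$ for $1\le j\le d$.

The example depends on two real symmetric $d\times d$ matrices $E$ and $D$, where $D/d$ is an orthogonal projection. They are chosen below. Put $S=I-\varepsilon E/2$. The constraint space is $\mathbb R\times\mathbb R^d$, with multiplier $\lambda=(\nu,p)$. Define $A_2,\dots,A_n$ by

$$\sum_{j\ge2}A_jx_j=(q_1,\ \varepsilon Sq).$$

Let $x_1=(\xi,\eta)\in\mathbb R\times\operatorname{range}D$, let $A_1$ be the inclusion, and put $\theta_1=\|\eta\|^2/(2d\varepsilon^2)$.

The condition $A_1^*\lambda\in\partial\theta_1(x_1)$ means $\nu=0$ and $\eta=\varepsilon^2Dp$. So $\mathcal T(q,0,p)$ consists of the vectors $(-\varepsilon Sp,\ g_0,\ \varepsilon Sq+\varepsilon^2Dp)$ with $g_0\in\mathbb R$. Therefore

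$$\mathcal T^{-1}(f,g_0,g)=\big(\varepsilon^{-1}S^{-1}g+S^{-1}DS^{-1}f,\ \ 0,\ \ -\varepsilon^{-1}S^{-1}f\big).$$

For $j\ge2$ we have $A_j=(1,O(\varepsilon))$, so (2) gives $H_P=H_G=I+O(\varepsilon^2)$ in the coordinates $(q,\nu,p)$. By (6) and (8), the $q$- and $p$-components of $Z(q,\nu,p)$ tend to $Wq$ and $p$. Here $W=I$ for PCB-ADMM, and $W=V$ for ADM-G, where

$$(Vq)_j=\sum_{i\ge j}q_i .$$

By (12), Lemma 4 applies with $J(q,\nu,p)=(p,0,-q)$. The $q$- and $p$-components of $Y(q,0,p)$ are $(W+D)q+\frac12Ep$ and $p-\frac12Eq$. The eigenspace of $J$ for $\mathrm i$ consists of the vectors $(u,0,\mathrm iu)/\sqrt2$. On this space, the matrix $2Y_l-\gamma I$ of (13) is

$$\mathcal K=(1-\gamma)I+W+D+\mathrm iE .$$

The matrix for $-\mathrm i$ is its complex conjugate. Consequently,

$$\|T^k\|_H\to\|e^{-\tau\mathcal K}\|\qquad\text{when }\tfrac12\gamma k\varepsilon^2\to\tau>0 .$$

We now choose $D$ and $E$ with two properties. For the method with count $N$, the matrix $\mathcal K$ has an eigenvalue in $[0,2]$. For the other method, $\|e^{-\tau\mathcal K}\|\le\frac13$ at some $\tau\le C/d$.

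*Case 1: PCB-ADMM is the slow method.* Let $\mathbf 1$ be the all-ones vector, and take $E=0$ and $D=dI-\mathbf 1\mathbf 1^T$. For PCB-ADMM, $\mathcal K\mathbf 1=(2-\alpha)\mathbf 1$. For ADM-G, the identity $V+V^T=I+\mathbf 1\mathbf 1^T$ shows that the Hermitian part of $\mathcal K$ is at least $\frac d2I$. Hence $\|e^{-\tau\mathcal K}\|\le e^{-\tau d/2}$.

*Case 2: ADM-G is the slow method.* For $l=1,2$, put

$$(u_l)_j=\sqrt{\tfrac2d}\cos\tfrac{\pi l(2j-1)}d,\qquad (z_l)_j=\sqrt{\tfrac2d}\sin\tfrac{\pi l(2j-1)}d,\qquad a_l=\tfrac12\cot\tfrac{\pi l}d .$$

Since $d\ge5$, these four vectors are orthonormal. Summing the cosines gives $Vu_l=\frac12u_l-a_lz_l$. Take

$$D=d\,(I-u_1u_1^T-u_2u_2^T),\qquad E=a_2(u_1z_2^T+z_2u_1^T)-a_1(u_2z_1^T+z_1u_2^T).$$

The vector $y=u_1+\mathrm iu_2$ satisfies $Dy=0$ and $\mathrm iEy=a_1z_1+\mathrm ia_2z_2$. So $\mathcal Ky=(\frac32-\beta)y$ for ADM-G.

For PCB-ADMM, $\mathcal K=(2-\alpha)I+D+\mathrm iE$. The matrix $(D+\mathrm iE)/d$ is the orthogonal sum of an identity block and two blocks

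$$\begin{pmatrix}0&\mathrm ia\\ \mathrm ia&1\end{pmatrix},\qquad a\in\{a_2/d,\ -a_1/d\}.$$

These blocks have trace $1$ and determinant $a^2$, so their eigenvalues have positive real part. For $d\ge5$, the number $|a|$ stays in a compact subset of $(0,\infty)$. Hence $\|e^{-\tau\mathcal K}\|\le\frac13$ at $\tau=C/d$.

In both cases, (13) shows that the slow method has spectral radius at least $1-2\varepsilon^2$ for small $\varepsilon$. Thus $N\ge1/(4\varepsilon^2)$, whereas $N'\le C/(d\varepsilon^2)$. Finally, $N'\to\infty$ because the spectral radius of the fast method also tends to $1$. □

### 4.2 One quadratic middle block

**Theorem 4** *Let $\kappa\in(0,1]$, and let $(N,N')$ be either $(N_P,N_G)$ or $(N_G,N_P)$. There is a family of convex quadratic problems satisfying Assumption 1, with three blocks, five variables and five constraints, on which $N'\to\infty$ and $N\ge\kappa^2N'^2/C$.*

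Proof. Put

$$h_G=\frac32,\qquad h_P=1+\frac1{2(1+\kappa)} .$$

Let $h_*$ be the value belonging to the method with count $N$. Set $S=\operatorname{diag}(\sqrt{h_*},1)$, $D=\kappa\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $e=(1,0)^T$. With $x_1=\xi\in\mathbb R^2$, $x_2\in\mathbb R$ and $x_3=q\in\mathbb R^2$, consider

$$\min\ \kappa x_2^2+\frac\varepsilon2q^TDq\qquad\text{s.t.}\quad-\xi+ex_2+q=0,\quad\varepsilon S\xi=0,\quad x_2=0. \tag{14}$$

Here $\psi_2=\kappa A_2^*A_2$. Let $\nu,p,\eta$ be the multipliers of the three constraints. The inclusion $(f_2,f_q,g_\nu,g_p,g_\eta)\in\mathcal T(x_2,q,\nu,p,\eta)$ has the unique solution

$$x_2=g_\eta,\quad q=\varepsilon^{-1}S^{-1}g_p+g_\nu-eg_\eta,\quad\nu=\varepsilon Dq-f_q,\quad p=\varepsilon^{-1}S^{-1}\nu,\quad\eta=2\kappa x_2-\nu_1-f_2. \tag{15}$$

Let $\mathcal U$ be the subspace $x_2=0$, $\nu=0$, $\eta=0$, with coordinates $(q,p)$ and inclusion $\iota$. By (15),

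$$\mathcal T^{-1}=\varepsilon^{-1}\,\iota\begin{pmatrix}D&-S\\S&0\end{pmatrix}^{-1}\iota^*+Y^\circ+O(\varepsilon),$$

where $Y^\circ$ is bounded uniformly in $\kappa\in(0,1]$.

The operators $H$ and $Z$ do not depend on $\varepsilon$. They and $H^{-1}$ are bounded uniformly in $\kappa$. On $\mathcal U$, the metric is $hq_1^2+q_2^2+\|p\|^2$, with $h=h_P$ or $h=h_G$. So (12) gives $R^{-1}=\varepsilon^{-1}J+Y+o(1)$ with $\|Y\|_H\le C$. The operator $J$ vanishes on the $H$-orthogonal complement of $\mathcal U$. On $\mathcal U$ it equals $L^{-1}$, where, in the orthonormal coordinates $(\sqrt h\,q_1,q_2,p)$,

$$L=\begin{pmatrix}\kappa\ell\ell^T&-\Omega\\ \Omega&0\end{pmatrix},\qquad\ell=\begin{pmatrix}h^{-1/2}\\1\end{pmatrix},\qquad\Omega=\operatorname{diag}\big(\sqrt{h_*/h},\,1\big).$$

This matrix describes two oscillators that share one damper.

*The slow method.* Here $h=h_*$, so $\Omega=I$. Then $L$ is the orthogonal sum of two planar blocks, belonging to the directions $\ell^\perp$ and $\ell$. The first has eigenvalues $\pm\mathrm i$. The eigenvalues of the second have positive real part. By (13), $T$ has spectral radius at least $1-C\varepsilon^2$ for small $\varepsilon$. Hence $N\ge1/(C\varepsilon^2)$.

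*The fast method.* Here the two diagonal entries of $\Omega$ differ. Suppose that $L$ had an eigenvector $(u,p)$ with a purely imaginary eigenvalue. Taking the real part of its quadratic form gives $\ell^Tu=0$. The eigenvalue equations then make $u$ a nonzero eigenvector of $\Omega^2$, hence a multiple of a coordinate vector. This contradicts $\ell^Tu=0$. So the contraction semigroup $e^{-tL}$ tends to zero.

We claim that an absolute constant $\tau_0$ satisfies

$$\|e^{-\tau_0L/\kappa}\|\le\tfrac13\qquad\text{for all }\kappa\in(0,1]. \tag{16}$$

As $\kappa\to0$, we have $\Omega=I\pm\operatorname{diag}(\kappa/6,0)+O(\kappa^2)$ and $\ell\to\ell_0=(\sqrt{2/3},1)^T$. Apply (F) with $\kappa$ as the small parameter. It shows that $L$ is similar, through $I+O(\kappa)$, to the direct sum of

$$\mathrm iI+\kappa(Q+o(1))\quad\text{and}\quad-\mathrm iI+\kappa(\overline Q+o(1)),\qquad Q=\tfrac12\ell_0\ell_0^T\pm\mathrm i\operatorname{diag}(\tfrac16,0).$$

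No coordinate vector is orthogonal to $\ell_0$, so the eigenvalues of $Q$ have positive real part. Also $\|e^{-\tau L/\kappa}\|\to\|e^{-\tau Q}\|$ for each fixed $\tau$. This proves (16) on some interval $(0,\kappa_0]$. On $[\kappa_0,1]$ it follows by compactness, after increasing $\tau_0$.

Now fix $\kappa$, and take $k=\lceil\tau_0/(\gamma\kappa\varepsilon)\rceil$. Lemma 4, with the single invertible block $L^{-1}$, gives $\|T^k\|_H\to\|e^{-\tau_0L/\kappa}\|\le\frac13$. Thus $N'\le C/(\kappa\varepsilon)$ for small $\varepsilon$. Also $N'\to\infty$, since the spectral radius tends to $1$. Together with $N\ge1/(C\varepsilon^2)$, this proves the theorem. □

**Remark 3** *In Theorems 3 and 4, the lower bound for the slow method comes from an eigenvalue of its iteration matrix. The separations therefore hold for the asymptotic linear rates as well, and these do not depend on the choice of norm.*

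## 5 Conclusion.

We compared PCB-ADMM and ADM-G problem by problem, under Assumption 1, with a common penalty and fixed step lengths. The counts are worst-case over starting points at a given distance from the saddle points. Up to a constant change of scale, constants depending on the step lengths and on a bound for $\kappa$, and an additive term of order $n^2$, there are three regimes.

- With an invertible middle operator, the two counts have the same order.
- With linear middle blocks, they differ by at most a factor of order $n$, and this factor occurs in both directions.
- With curved middle blocks, one count can be of the order of the square of the other, again in both directions, and it cannot be larger.

Our constants are not optimized, and they grow as $\beta\to1$. The analysis does not cover ADM-G with $\beta=1$, or penalties tuned separately for the two methods.

## References

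[1] C. Chen, B.S. He, Y. Ye, X.M. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016) 57–79.

[2] B.S. He, M. Tao, X.M. Yuan, Alternating direction method with Gaussian back substitution for separable convex programming, SIAM J. Optim. 22 (2012) 313–340.

[3] D.F. Sun, K.-C. Toh, L. Yang, A convergent 3-block semiproximal alternating direction method of multipliers for conic programming with 4-type constraints, SIAM J. Optim. 25 (2015) 882–915.

[4] X.D. Li, D.F. Sun, K.-C. Toh, A Schur complement based semi-proximal ADMM for convex quadratic conic programming and extensions, Math. Program. 155 (2016) 333–373.

[5] X.K. Chang, S.Y. Liu, P.J. Zhao, X. Li, Convergent prediction-correction-based ADMM for multi-block separable convex programming, Optimization Online, preprint 6339, 2017.

[6] B.S. He, M. Tao, X.M. Yuan, Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming, Math. Oper. Res. 42 (2017) 662–691.

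[7] P. Xiao, Z. Xiao, R. Sun, Understanding limitation of two symmetrized orders by worst-case complexity, arXiv:1910.04366.

[8] D.R. Luke, M. Teboulle, N.H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, Math. Program. 180 (2020) 1–31.

[9] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc. Japan 27 (1975) 640–665.

[10] T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, Berlin, 1976.
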